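# How Narrow Is the Non-Gaussian Window of Deep GPs? Matching Bounds at the Scale $d^{-1/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep Gaussian process (GP) of width $d$ composes independent random maps of $\mathbb R^d$. For the RBF kernel, Kozdoba and Mannor showed that at bandwidth $r=\lambda r_c(d)$ with $\lambda<1$, infinitely many layers produce a non-trivial random probability measure $M$. They observed curved and multimodal shapes in samples from $M$, and argued heuristically that such shapes need $1-\lambda$ of order $1/d$.

We determine how far this structure extends under linear projections. If $\lambda$ is bounded away from $0$ and $d(1-\lambda)\to\infty$, the least Gaussian projection of $M$ is at distance $\min\{1,\,1/((1-\lambda)\sqrt d)\}$ from a Gaussian, up to a factor $d^{o(1)}$. The window therefore has width $d^{-1/2+o(1)}$. Throughout $1/d\ll1-\lambda\ll d^{-1/2}$ we construct projections that converge to any prescribed quadratic image of a Gaussian vector, including parabolas and bimodal laws. Beyond the window, all projections are asymptotically Gaussian simultaneously.

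## 1 Introduction

A generative prior is a distribution over distributions, and its usefulness depends on the shapes its draws can take. Deep GPs (Damianou and Lawrence, 2013) define such a prior by pushing points through many random layers. We ask which shapes survive at infinite depth when the layers are wide.

**The limit prior.** Let $G_1,G_2,\ldots:\mathbb R^d\to\mathbb R^d$ be independent maps whose coordinates are independent centred GPs with kernel $\exp(-|z-\tilde z|^2/(2r^2))$. Apply them in turn to $n$ distinct points. Kozdoba and Mannor (2026) proved that the points merge when $r$ exceeds
$$r_c(d)=\sqrt2\,e^{\psi(d/2)/2},$$
where $\psi$ is the digamma function. For $r=\lambda r_c(d)$ with $\lambda<1$, they proved convergence to a stationary law that is not jointly Gaussian. By exchangeability, this law has the form
$$\pi_{\bar Z}=\int M^{\otimes n}\,dQ(M),$$
and they propose $Q$ as a generative prior.

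**The width of the window.** Non-Gaussianity of $\pi_{\bar Z}$ says little about a single draw $M$, since mixing over Gaussian measures $M$ can already produce it. The evidence that $M$ has an interesting shape comes from PCA and t-SNE plots, which show arcs and clusters only for $\lambda$ very close to $1$. From a comparison of pairwise distances, Kozdoba and Mannor estimate the relevant range as $1-\lambda\asymp1/d$.

**A wider window, and its limit.** Linear projections reveal structure in a much larger range, up to $1-\lambda\approx d^{-1/2}$. The projections we construct use directions of small variance, which a plot of the leading principal components omits. We also prove that the exponent $1/2$ cannot be improved, even when the projection is chosen with full knowledge of $M$.

**Summary of contributions.** We prove (i) a lower bound on the non-Gaussianity of $M$; (ii) an upper bound, uniform over all directions, that matches it up to $d^{o(1)}$; and (iii) the existence of projections with explicit non-Gaussian limits inside the window.

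**Organization.** Section 2 discusses earlier work and Section 3 sets up notation. Section 4 states the theorems and outlines the arguments. Section 5 lists open questions. Complete proofs are in Appendix A.

## 2 Previous Work

**Depth limits of deep GPs.** Duvenaud et al. (2014) described pathologies of very deep compositions, and Dunlop et al. (2018) proved collapse to constants at large bandwidth. The closest work is Kozdoba and Mannor (2026). We use their existence and uniqueness theorem and their recursion for pairwise distances. Their statements about the shape of $M$ are numerical or heuristic. For shaped neural networks, Li, Nica and Roy (2022) describe the Gram matrix of finitely many inputs when depth and width grow together.

**Projection pursuit.** Diaconis and Freedman (1984) showed that *most* projections of a high-dimensional point cloud are nearly Gaussian under mild conditions. Bickel, Kur and Nadler (2018) and Montanari and Zhou (2022) study exceptional projections of a finite Gaussian sample. Our exceptional projections belong to the population measure $M$, so they persist as the sample size grows.

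**Gaussian equivalence.** Goldt et al. (2021) and Hu and Lu (2023) prove central limit theorems for projections of one layer of random features, under restrictions on the direction. Deep versions of Gaussian equivalence, aimed at learning curves, appear in Cui et al. (2023), Schröder et al. (2023), Bosch et al. (2023) and Camilli et al. (2025). From this literature we take the idea of replacing a layer by a linear map plus noise. In our setting about $1/(1-\lambda)$ layers contribute, the direction may depend on all of them, and the error must be small relative to the variance in that direction.

**Random matrices.** Our interpolation step follows the analysis of randomized low-rank approximation by Halko, Martinsson and Tropp (2011). The decay of singular values in products of Gaussian matrices is classical (Newman, 1986).

## 3 Notation and preliminaries

Fix $\lambda_0\in(0,1)$. Throughout, $d\to\infty$, $\lambda=\lambda_d\in[\lambda_0,1)$, and
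$$\varepsilon:=1-\lambda,\qquad d\varepsilon\to\infty,\qquad \Delta:=\min\Big\{1,\frac1{\varepsilon\sqrt d}\Big\}.\tag{1}$$
The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\lambda_0$. We write $O_P(1)$ for a tight sequence and $o_P(1)$ for one that tends to $0$ in probability.

For a probability measure $M$ on $\mathbb R^d$, define
$$\mathrm{NG}(M):=\inf_A\ \sup_{\theta\in\mathbb R^d}\frac{\big|\int e^{i\theta\cdot A(z)}\,dM(z)-e^{-|\theta|^2/2}\big|}{1+|\theta|^3},$$
where $A$ ranges over invertible affine maps of $\mathbb R^d$. This index is affine invariant and at most $2$. By Lévy's continuity theorem, $\mathrm{NG}(M)\to0$ means that after one change of coordinates, all orthogonal projections of any fixed dimension approach the standard Gaussian uniformly.

If $M\sim Q$ and $G$ is an independent layer, then $G_*M\sim Q$. This follows from stationarity of $\pi_{\bar Z}$ for every $n$ and uniqueness in de Finetti's theorem.

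Besides textbook facts, we use three inequalities. Here $p\ge2$, and $\|\cdot\|_{L^p}$ denotes the $L^p$ norm of the operator norm of a random $n\times n$ matrix.

- **(I1)** If $F$ is a matrix-valued polynomial and $g,\tilde g$ are independent standard Gaussian vectors, then $\|F(g)-\mathbb EF(g)\|_{L^p}\le\frac\pi2\|\partial_{\tilde g}F(g)\|_{L^p}$ (Maurey and Pisier; see Pisier, 1986).
- **(I2)** If $X$ has centred jointly Gaussian entries, then $\|X\|_{L^p}^2\lesssim(p+\log n)(\|\mathbb EXX^*\|+\|\mathbb EX^*X\|)$ (see Tropp, 2015, Chapter 4).
- **(I3)** If $X_l$ are martingale differences, then $\|\sum_lX_l\|_{L^p}^2\le(p-1)n^{2/p}\sum_l\|X_l\|_{L^p}^2$. This follows from the Schatten-norm inequality of Ricard and Xu (2016).

## 4 Results

**Theorem 4.1 (Matching bounds).** *Assume (1) and let $M\sim Q$.*

*(i) For every $\eta>0$ there is $c_\eta>0$ such that $\mathbb P(\mathrm{NG}(M)\ge c_\eta\Delta)\ge1-\eta$ for all large $d$.*

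*(ii) For every $\eta>0$, $\mathbb P(\mathrm{NG}(M)\le d^\eta\Delta)\to1$.*

**Theorem 4.2 (Quadratic shapes inside the window).** *Assume (1) and $\varepsilon\sqrt d\to0$. Fix a polynomial map $p:\mathbb R^k\to\mathbb R^l$ of degree at most $2$, and let $g\sim\mathcal N(0,I_k)$. For $M\sim Q$ there are random affine maps $A:\mathbb R^d\to\mathbb R^l$ such that $A_*M$ converges weakly, in probability, to the law of $p(g)$.*

Taking $p(g)=(g,g^2)$ gives a planar projection that concentrates on a parabola. Taking $p(g)=(g+3)^2$ gives a bimodal limit.

**Corollary 4.3 (The window).** *Let $1-\lambda=d^{-a}$ with $0<a<1$. If $a<1/2$, then $\mathrm{NG}(M)=d^{a-1/2+o_P(1)}$. If $a\ge1/2$, then $\mathrm{NG}(M)$ is bounded away from $0$ in probability. At fixed $\lambda$, $\mathrm{NG}(M)=d^{-1/2+o_P(1)}$.*

**Sketch: the lower bound and the examples.** A layer draws $d$ random functions from a covariance operator on $L^2(M)$. Sampling lowers a regularised log-determinant of this operator, while the nonlinear part of the kernel adds trace of order $\varepsilon^2$. At stationarity the two effects balance, so only $O(\varepsilon^2)$ of the trace lies beyond the first $d/8$ eigenvalues. A linear combination of the outputs can then reproduce the square of a Gaussian coordinate of the previous layer, with error $O(\varepsilon\sqrt d)$. When this error is small we obtain Theorem 4.2. In general, adding a small multiple of the square to the coordinate produces skewness of order $\Delta$.

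**Sketch: the upper bound.** We propagate a direction backwards through the linear parts of the layers, and replace each nonlinear part by Gaussian noise. A union bound over all directions at every layer would give only the exponent $1/3$. However, after $k$ backward steps every direction is close to one subspace of dimension about $d/k$, and this subspace is independent of the earlier layers. These dimensions sum to $d^{1+o(1)}$, which gives the exponent $1/2$.

## 5 Conclusions and Future Work

For linear projections, the non-Gaussian window of the infinitely deep RBF prior has width $d^{-1/2+o(1)}$. Our results do not cover the innermost range $d(1-\lambda)=O(1)$, and the upper bound does not restrict nonlinear embeddings such as t-SNE. It would be interesting to remove the factor $d^\eta$ from Theorem 4.1(ii), and to find the scales at which cubic and higher-degree shapes appear.

## A Proofs

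### A.1 One layer

Put $\beta=d/r^2$ and $F(\alpha)=\beta(1-e^{-\alpha})$. Let $\alpha_*$ be the positive fixed point of $F$, and set
$$\gamma=\beta e^{-\alpha_*}=\frac{\alpha_*}{e^{\alpha_*}-1},\qquad \rho=\sqrt{\varepsilon/d},\qquad T=\lceil\varepsilon^{-1}\log^2d\rceil.$$
Since $d-C\le r_c(d)^2<d$, we have
$$\beta-1\asymp\alpha_*\asymp1-\gamma\asymp\varepsilon,\qquad \rho=o(\varepsilon),\qquad \gamma^T\le e^{-c\log^2d}.$$

Consider positions $Z(x)\in\mathbb R^d$ indexed by a probability space $(\mathcal X,\mu)$. In A.2 we take $\mu=M$ and $Z(x)=x$. In A.3, $\mu$ is uniform on $n$ sample points.

Write $\langle h\rangle=\int h\,d\mu$ and $Ph=h-\langle h\rangle$. Kernels act on $L^2(\mu)$ as integral operators, and functions act by multiplication. The symbol $\circ$ denotes the entrywise product, and exponentials of kernels are entrywise. Define
$$Y=PZ/r,\qquad \Gamma(x,y)=Y(x)\cdot Y(y),\qquad q=|Y|^2,\qquad D=e^{-q/2},$$
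and $\alpha(x,y)=\frac12|Y(x)-Y(y)|^2$, so that $\Gamma=-P\alpha P$.

A prime denotes the same quantity one layer later. Given $Z$, the functions $f_b=\sqrt d\,Y_b'$, $b\le d$, are i.i.d. centred Gaussian with covariance $K$, where
$$K=\beta Pe^{-\alpha}P,\qquad \Gamma'=\frac1d\sum_bf_b\otimes f_b.\tag{2}$$
Expanding the kernel around the current mean gives
$$G(\langle Z\rangle+ry)=e^{-|y|^2/2}\sum_{a\in\mathbb N^d}g_a\frac{y^a}{\sqrt{a!}},\qquad g_a\ \text{i.i.d. }\mathcal N(0,I_d).\tag{3}$$
By translation invariance, the coefficients are independent of all earlier layers. Separating the degrees $0$, $1$ and $\ge2$ gives
$$Z'=Dg+DWY+N.\tag{4}$$
Given $Z$, the vector $g$, the matrix $W$ and the field $N$ are independent. The entries of $g$ and $W$ are standard Gaussian. Each coordinate of $\sqrt\beta\,PN$ has covariance
$$K_N=\beta PD(e^\Gamma-1-\Gamma)DP.$$

**Lemma A.1 (Pair distances).** *For two distinct points of the stationary chain and each fixed $p$, we have $\|\alpha-\alpha_*\|_{L^p}\le C_p\rho$ for large $d$.*

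*Proof.* We have $\alpha'=F(\alpha)X$ with an independent $X\sim\chi_d^2/d$. Hence $L=\log(\alpha/\alpha_*)$ satisfies $L'=R(L)+\log X$, where $R(0)=0$ and $dR/dL=\alpha/(e^\alpha-1)\in(0,1)$. This derivative is at most $1-c\varepsilon$ on $[-1,1]$, so
$$|R(L)|\le|L|-c\varepsilon\min(|L|,1).$$
Put $u=\sqrt{d\varepsilon}$ and $V=\cosh(uL)$. The moments of $\chi^2_d$ give $\mathbb EX^{\pm u}\le e^{Cu^2/d}=e^{C\varepsilon}$. Therefore $\mathbb E[V'\mid L]\le e^{C\varepsilon}\cosh(uR(L))$.

If $u|L|$ exceeds a large constant, this is at most $e^{-\varepsilon}V$. Otherwise it is at most $e^{-\varepsilon}V+C\varepsilon$. Iterating from a fixed state and passing to the stationary limit gives $\mathbb EV\le C$. The claim follows from $|\alpha-\alpha_*|\le\alpha_*|L|e^{|L|}$, $u\to\infty$ and $\alpha_*/u\asymp\rho$. ∎

### A.2 The examples and the lower bound

Here $\mu=M\sim Q$. We construct projections of $G_*M$, which also has law $Q$. For independent $x,y\sim M$, Lemma A.1 gives
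$$q(x)-\alpha_*\to0,\qquad K(x,x)-\alpha_*\to0,\qquad K(x,y)\to0\quad\text{in probability}.\tag{5}$$

**Lemma A.2 (Gaussian coordinates).** *For fixed $k$ there are random vectors $u_1,\dots,u_k$, independent of $G$, with the following properties. With probability tending to one, $|u_j|^2\asymp d$. The law of $\xi=(u_j\cdot Y)_{j\le k}$ under $M$ converges in probability to $\mathcal N(0,I_k)$. Moreover $\mathbb E\langle|\xi|^4\rangle=O(1)$.*

*Proof.* Consider $k+2$ disjoint pairs $e=(e_+,e_-)$ of points in the stationary chain. Write $h(e)=h(e_+)-h(e_-)$, and put $S_{e\tilde e}=Y(e)\cdot Y(\tilde e)$ for $e\ne\tilde e$. This is an alternating sum of four values of $\alpha$, so it is $O(\rho)$ in every $L^p$. By (2),
$$S'_{e\tilde e}=\frac1d\sum_bf_b(e)f_b(\tilde e).$$
Given $Z$, Taylor expansion of $F$ shows that $f_b(e)$ has variance $2\alpha_*+O(\rho)$, and that its covariance with $f_b(\tilde e)$ is $\gamma S_{e\tilde e}+O(\rho^2)$. The errors are in every $L^p$.

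Unroll this recursion over $T$ layers. The initial term is negligible, and the drift errors total $O(\rho^2/\varepsilon)=o(\rho)$. What remains is a martingale indexed by layers and coordinates $b$. By Wick's formula, its predictable covariance matrix, indexed by the sets $\{e,\tilde e\}$, is $\varsigma^2(I+o_P(1))$, where
$$\varsigma^2=\frac{4\alpha_*^2}{d(1-\gamma^2)}\asymp\rho^2.$$
The fourth moments of its increments sum to $O(\varepsilon^3/d^3)=o(\rho^4)$. By the martingale central limit theorem, the variables $S_{e\tilde e}/\varsigma$ converge to independent standard Gaussians.

Now draw the first $k$ pairs $e_j$ from $M$, and put $u_j=\sqrt2\,Y(e_j)/\varsigma$. The bounds on $|u_j|$ and $\langle|\xi|^4\rangle$ follow from Lemma A.1 and Jensen's inequality. The remaining two pairs compute the first two moments of $|\langle e^{is\cdot\xi}\rangle|^2$, and show that it tends to $e^{-|s|^2}$ in probability.

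Thus every subsequential limit of the random law of $\xi$ is almost surely a centred law whose symmetrisation is $\mathcal N(0,2I_k)$. By Cramér's decomposition theorem it is $\mathcal N(0,I_k)$. ∎

**Lemma A.3 (Spectral tail).** *Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $K$. Then $\tau:=\sum_{j>d/8}\mu_j=O_P(\varepsilon^2)$.*

*Proof.* For $\omega>0$ put
$$\Phi(\cdot)=\log\det(I+\cdot/\omega),\qquad \mathrm{df}=\sum_j\frac{\mu_j}{\mu_j+\omega}.$$
By (4), $K=\beta PD\Gamma DP+K_1$, where $K_1\succeq0$ and
$$\operatorname{tr}K_1\le\beta\big\langle(1-D)^2+1-e^{-q}(1+q)\big\rangle\le\beta\langle q^2\rangle.$$
Since $q(x)\le2\langle\alpha(x,\cdot)\rangle$, Lemma A.1 gives $\mathbb E\operatorname{tr}K_1\lesssim\varepsilon^2$. The operator $PD$ is a contraction and $\Gamma$ has rank at most $d$. Hence
$$\mathbb E\Phi(K)\le\mathbb E\Phi(\Gamma)+d\log\beta+C\varepsilon^2/\omega.\tag{6}$$

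Write $(d)_j=d(d-1)\cdots(d-j+1)$. By (2) and the Cauchy–Binet formula,
$$\mathbb E[\operatorname{tr}\wedge^j\Gamma'\mid M]=\frac{(d)_j}{d^j}\operatorname{tr}\wedge^jK\le e^{-j(j-1)/(2d)}\operatorname{tr}\wedge^jK.$$
Multiply by $\omega^{-j}$, sum over $j$, and apply Jensen's inequality. This gives
$$\mathbb E[\Phi(\Gamma')\mid M]\le\Phi(K)+\log\mathbb E\big[e^{-J(J-1)/(2d)}\mid M\big],$$
where $J$ is a sum of independent Bernoulli variables with means $\mu_j/(\mu_j+\omega)$. The last term is never positive. By a Chernoff bound, it is at most $-cd$ when $\mathrm{df}\ge d/16$.

Stationarity gives $\mathbb E\Phi(\Gamma')=\mathbb E\Phi(\Gamma)<\infty$. Taking $\omega=R\varepsilon^2/d$ with $R\ge1$ in (6), we obtain
$$\mathbb P(\mathrm{df}\ge d/16)\lesssim\varepsilon+1/R.$$
If $\mathrm{df}<d/16$, then $\mu_j<\omega$ for all $j>d/8$, and so $\tau\le2\omega\,\mathrm{df}\le R\varepsilon^2$. If $\varepsilon>R^{-1/2}$, then $\tau\le\operatorname{tr}K\le\beta\le\beta R\varepsilon^2$ always. In all cases, $\mathbb P(\tau>\beta R\varepsilon^2)\lesssim R^{-1/2}$. ∎

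Let $\mathcal H=\ell^2(\mathbb N^d)$, and associate with $h\in\mathcal H$ the function $D\sum_ah_aY^a/\sqrt{a!}$. The function $D\,(u\cdot Y)$ has $\mathcal H$-norm $|u|$, and $D\,(u\cdot Y)(\tilde u\cdot Y)$ has norm at most $\sqrt2|u||\tilde u|$. Define $\mathcal T:\mathcal H\to L^2(M)$ by $\mathcal Th=Ph$, so that $\mathcal T\mathcal T^*=K/\beta$. Let $\mathcal S_0$ be the span of its top $\lfloor d/4\rfloor$ right singular vectors.

**Lemma A.4 (Interpolation).** *Fix $\lfloor d/2\rfloor$ coordinates of $G$. Let $h\in\mathcal S\subset\mathcal H$ be chosen independently of their coefficients, with $\dim\mathcal S\le d/3$. Then some affine function of these coordinates equals $h+\zeta$, and its coefficient vector satisfies $|\theta|^2=O_P(\|h\|_{\mathcal H}^2/d)$. Given $M,h,\mathcal S,\theta$, the function $\zeta$ is centred Gaussian with covariance*
$$|\theta|^2\,\mathcal T(I-\Pi_{\mathcal S})\mathcal T^*,$$
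*where $\Pi_{\mathcal S}$ is the orthogonal projection. If $\mathcal S\supset\mathcal S_0$, this covariance has trace at most $|\theta|^2\tau$ and norm at most $C|\theta|^2\tau/d$.*

*Proof.* By (3), the $\mathcal S$-components of the chosen coordinates form a standard Gaussian matrix $B$ of size $\dim\mathcal S\times\lfloor d/2\rfloor$. Take $\theta=B^\top(BB^\top)^{-1}h$. The formula for the mean of an inverse Wishart matrix gives, conditionally on $h$ and $\mathcal S$,
$$\mathbb E|\theta|^2=\frac{\|h\|_{\mathcal H}^2}{\lfloor d/2\rfloor-\dim\mathcal S-1}.$$
The $\mathcal S$-component of $\theta\cdot G$ is $h$. Let $\zeta$ be the remaining component with its $M$-mean subtracted. The $\mathcal S^\perp$-components of $G$ are independent of $B$, which gives the stated covariance. The last claim holds because $\beta>1$ and $\mu_{\lfloor d/4\rfloor+1}\lesssim\tau/d$. ∎

**Proof of Theorem 4.2.** Take $\xi$ from Lemma A.2. For each component $p_j$ of $p$, the function $h_j=Dp_j(\xi)$ has $\|h_j\|_{\mathcal H}^2=O_P(d^2)$. Apply Lemma A.4 with $\mathcal S=\mathcal S_0+\mathbb Rh_j$. By Lemma A.3, it gives an affine function of $G$ equal to $h_j+\zeta_j$, with
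$$\langle\zeta_j^2\rangle=O_P(d\varepsilon^2)=o_P(1).$$
Since $\varepsilon\to0$, (5) gives $D\to1$ in probability. The joint law of these affine functions under $M$ therefore converges to the law of $p(g)$. This joint law is an affine image of $G_*M$. ∎

**Proof of Theorem 4.1(i).** It suffices to show that $t/\mathrm{NG}(G_*M)=O_P(1)$ for every positive deterministic sequence $t=o(\Delta)$. Passing to subsequences, we may assume that either $\varepsilon\to0$ or $\varepsilon$ is bounded below. Take a scalar $\xi$ from Lemma A.2. Put $\tilde D=e^{\alpha_*/2}D$, which is bounded and tends to $1$ in probability.

*Step 1: a Gaussian projection.* Using the first half of the coordinates, we construct $X_1=\tilde D\xi+\zeta_1$ and $\sigma=O_P(1)$ such that, for fixed $s$,
$$\langle e^{isX_1}\rangle=\phi(s)+o_P(1),\qquad \langle\tilde D\xi^2e^{isX_1}\rangle=(1-s^2)\phi(s)+o_P(1),\tag{7}$$
where $\phi(s)=e^{-(1+\sigma^2)s^2/2}$. Apply Lemma A.4 to $h=\tilde D\xi$, so that $|\theta|=O_P(1)$.

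If $\varepsilon\to0$, take $\mathcal S=\mathcal S_0+\mathbb Rh$. Then $\langle\zeta_1^2\rangle=o_P(1)$, and Lemma A.2 gives (7) with $\sigma=0$.

Otherwise take $\mathcal S=\mathbb Rh$. The covariance of $\zeta_1$ is then $|\theta|^2K/\beta$ minus a rank-one kernel of trace $O_P(1/d)$. By (5), its diagonal is asymptotically $\sigma^2:=|\theta|^2\alpha_*/\beta$, and its off-diagonal values tend to $0$ in probability. So the averages in (7) have the stated conditional means up to $o_P(1)$, and their conditional variances vanish.

*Step 2: adding a square.* Apply Lemma A.4 to the second half of the coordinates, with $h=\tilde D\xi^2$. Let $\mathcal S$ be spanned by $\mathcal S_0$, $h$, and the four vectors $\mathcal T^*\cos(sX_1)$ and $\mathcal T^*\sin(sX_1)$ for $s\in\{1,2\}$. We obtain $X_2=\tilde D\xi^2+\zeta_2$, where the conditional covariance of $\zeta_2$ has trace $O_P(d\varepsilon^2)$ and norm $O_P(1)$. In particular $t^2\langle X_2^2\rangle=o_P(1)$, and the same holds for its conditional mean.

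Let $\phi_\pm(s)=\langle e^{is(X_1\pm tX_2)}\rangle$. Then $\phi_\pm(s)=\phi(s)+o_P(1)$, and
$$\frac{\phi_+(s)-\phi_-(s)}{2it}=\Big\langle e^{isX_1}\,\frac{\sin(stX_2)}t\Big\rangle.\tag{8}$$
Averaging over $\zeta_2$ replaces the sine by $\sin(st\tilde D\xi^2)\,e^{-s^2t^2\operatorname{Var}\zeta_2(x)/2}$. By (7) and $\langle\xi^4\rangle=O_P(1)$, the conditional mean of (8) is $(s-s^3)\phi(s)+o_P(1)$.

For $s\in\{1,2\}$, the gradient of (8) in the Gaussian coefficients of $\zeta_2$ is
$$s|\theta|\,(I-\Pi_{\mathcal S})\mathcal T^*\big[e^{isX_1}(\cos(stX_2)-1)\big].$$
The four extra vectors in $\mathcal S$ allow us to subtract the $1$. By the Gaussian Poincaré inequality, the conditional variance of (8) is $o_P(1)$. Hence
$$\phi_+(s)/\phi_-(s)=1+2it\,(s-s^3+o_P(1)),\qquad s\in\{1,2\}.$$
With $B_\pm=\arg\big(\phi_\pm(2)/\phi_\pm(1)^2\big)$, this gives
$$B_+-B_-=-12t\,(1+o_P(1)).\tag{9}$$

*Step 3: comparison with Gaussians.* Suppose $\mathrm{NG}(G_*M)<\eta\le t$. Since $X_1\pm tX_2$ is an affine function of $G$, there are $a_\pm\ge0$ and $b_\pm$ such that, for all $s$,
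$$\phi_\pm(s)=e^{isb_\pm}\Big(e^{-a_\pm^2s^2/2}+O\big(\eta(1+|a_\pm s|^3)\big)\Big).$$
If $a_\pm>0$, evaluating at $s=1/a_\pm$ shows that $a_\pm^2\lesssim\langle(X_1\pm tX_2)^2\rangle=O_P(1)$. The shift $b_\pm$ cancels in $B_\pm$, so $|B_\pm|\le O_P(1)\,\eta$. Letting $\eta$ decrease to $\mathrm{NG}(G_*M)$ and using (9) gives $t\le O_P(1)\,\mathrm{NG}(G_*M)$. The same bound is trivial when $\mathrm{NG}(G_*M)\ge t$. ∎

### A.3 The upper bound

Since $\mathrm{NG}\le2$, we may assume $\varepsilon\ge d^{-1/2}$. We work with the stationary chain on $n=d^{10}$ points, with $\mu$ uniform.

Write $X\prec\Lambda$ if $\|X\|_{L^p}\le C_{p,\eta}d^\eta\Lambda$ for every fixed $p$ and $\eta>0$ and all large $d$. This relation is preserved by products, conditional expectations, and maxima over polynomially many uniformly bounded terms. For any kernel $B$,
$$\|B\|\le\max_{x\ne y}|B(x,y)|+n^{-1}\max_x|B(x,x)|.$$
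The diagonal term will always be negligible.

Put $\delta=\alpha-\alpha_*$ off the diagonal and $\delta=0$ on it. Lemma A.1 gives $\delta\prec\rho$ entrywise. Let $\iota(x,y)=\mathbf 1_{x=y}-1/n$ and $\nu=(1-\gamma)\alpha_*\asymp\varepsilon^2$. Since $\beta e^{-\alpha}=\gamma e^{-\delta}+\alpha_*\mathbf 1_{x=y}$, we have entrywise
$$\Gamma=\alpha_*\iota-P\delta P,\qquad K=\gamma\Gamma+\nu\iota+\tfrac\gamma2P\delta^{\circ2}P+O_\prec(\rho^3).$$
Thus the off-diagonal entries of $\Gamma$ and $K$ are $\prec\rho$. With $\kappa(x)=K(x,x)$ and $a=(q-\alpha_*)/2$, we get
$$a\prec\rho,\qquad \kappa-\alpha_*\prec\rho,\qquad P\kappa=\gamma Pq+O_\prec(\rho^2).\tag{10}$$
For $x\ne y$ we have $\delta=a_x+a_y-\Gamma$. Hence, for some function $u\prec\rho^2$, the off-diagonal entries satisfy
$$K/\gamma=\Gamma+\tfrac12\Gamma^{\circ2}-(a_x+a_y)\Gamma+a_xa_y+u_x+u_y+O_\prec(\rho^3).\tag{11}$$

**Lemma A.5 (Operator bounds).** *We have $\|\Gamma\|,\|K\|\prec d^{-1}$ and $\|P(K\circ\Gamma')P\|,\|K_N\|\prec d^{-2}$.*

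*Proof.* We show that $H=\Pi\,\Gamma^{\circ j}\,\Pi$ satisfies $\|H\|\prec\Lambda_j$ in the following three cases, taken in order:
$$(j,\Pi,\Lambda_j)=(1,I,d^{-1}),\qquad(3,I,\rho^2/d),\qquad(2,P,d^{-2}).$$
In each case $\|\Gamma^{\circ(j-1)}\|\prec d\Lambda_j$, by the entrywise bounds or by the first case. Suppose $\|H\|\prec\Lambda$ for some $\Lambda\ge\Lambda_j$. This holds with $\Lambda=1$. We will deduce $\|H\|\prec\sqrt{\Lambda_j\Lambda}$, and iterating this implication gives $\|H\|\prec\Lambda_j$.

*Step 1: mixed products.* Put $B=\Gamma'^{\circ(j-1)}$. We claim that
$$\|\Pi(K\circ B)\Pi\|\prec\Lambda.\tag{12}$$
Let $\tilde\Gamma$ be a conditionally independent copy of $\Gamma'$. Split each of the two sums (2) into four blocks of at most $d/3$ terms. Then $\tilde\Gamma\circ B$ is a sum of $4^j$ entrywise products of blocks, each involving at most $d$ of the i.i.d. functions. By the Schur product theorem, each is dominated in the positive semidefinite order by a kernel distributed as $\Gamma'^{\circ j}$. Stationarity and averaging over $\tilde\Gamma$ give (12).

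*Step 2: fluctuations.* The derivative of $\Gamma'^{\circ j}$ in the direction of an independent copy $(\tilde f_b)$ is $j(X+X^*)$, where $X=d^{-1}\sum_b\tilde f_bBf_b$. Averaging over $\tilde f$ gives
$$\tilde{\mathbb E}XX^*=\frac1d\,K\circ(Bq'B)\preceq\frac{\|q'\|_\infty\|B\|}d\,K\circ B,$$
$$\tilde{\mathbb E}X^*X=\frac1d\,\Gamma'\circ(B\kappa B)\preceq\frac{\|\kappa\|_\infty\|B\|}d\,\Gamma'^{\circ j}.$$
Both scalar factors are $\prec\varepsilon\Lambda_j$. By (I1), (I2) and (12),
$$\|H'-\mathbb E[H'\mid Z]\|\prec\sqrt{\varepsilon\Lambda_j\Lambda}.\tag{13}$$

*Step 3: drift.* We claim that
$$\|\mathbb E[H'\mid Z]-\gamma^jH\|\prec\varepsilon\sqrt{\Lambda_j\Lambda}.\tag{14}$$

For $j=1$, (11) gives $\|K-\gamma\Gamma\|\prec\rho^2=\varepsilon\Lambda_1$. Once this case is complete, it also gives $\|K\|\prec d^{-1}$.

For $j=3$, we have entrywise
$$\mathbb E[\Gamma'^{\circ3}\mid Z]=K^{\circ3}+\tfrac3d\big(\kappa K\kappa+K^{\circ3}\big)+O_\prec(\varepsilon^3/d^2).$$
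Here $\|\kappa K\kappa\|/d\prec\varepsilon^2/d^2=\rho^4=\varepsilon\Lambda_3$. The other corrections, and $K^{\circ3}-\gamma^3\Gamma^{\circ3}$, have off-diagonal entries $\prec\rho^4$.

For $j=2$, we have
$$\mathbb E[\Gamma'^{\circ2}\mid Z]=K^{\circ2}+(\kappa\otimes\kappa+K^{\circ2})/d.$$
After applying $P$ on both sides, the last term has norm $\prec\rho^2/d=\varepsilon\Lambda_2$ by (10). Squaring (11) gives, in operator norm,
$$K^{\circ2}/\gamma^2-\Gamma^{\circ2}=\Gamma^{\circ3}+2a\Gamma a+2(u\Gamma+\Gamma u)-2(a\Gamma^{\circ2}+\Gamma^{\circ2}a)+O_\prec(\rho^4).$$
By the two earlier cases, the first three terms and the remainder are $\prec\rho^2/d$. For the fourth term,
$$\|Pa\Gamma^{\circ2}P\|\le\|a\|_\infty\|\Gamma^{\circ2}\|^{1/2}\|P\Gamma^{\circ2}P\|^{1/2}\prec\rho^2\sqrt\Lambda=\varepsilon\sqrt{\Lambda_2\Lambda}.$$
This proves (14).

*Step 4: conclusion.* Unroll $H$ over $T$ layers. The initial term is negligible. The geometric weights multiply (14) by $O(\varepsilon^{-1})$ and, by (I3), multiply (13) by $O(\varepsilon^{-1/2})$. Stationarity gives $\|H\|\prec\sqrt{\Lambda_j\Lambda}$, as required.

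The bound on $P(K\circ\Gamma')P$ is now (12) with $j=2$. Finally,
$$\|e^\Gamma-1-\Gamma-\tfrac12\Gamma^{\circ2}\|\prec\Lambda_3+\rho^4\lesssim d^{-2},$$
$$\|PD\Gamma^{\circ2}DP\|^{1/2}\le\|P\Gamma^{\circ2}P\|^{1/2}+\|\Gamma^{\circ2}\|^{1/2}\|D-e^{-\alpha_*/2}\|_\infty\prec d^{-1}.$$
Together these give $\|K_N\|\prec d^{-2}$. ∎

Linear functions of one layer involve the squared radius $q$ of the previous layer, so we track both. For $v=(\theta,s)\in\mathbb R^d\times\mathbb R$, define
$$X_v=\sqrt d\,(\theta\cdot Y+sPq),\qquad \phi(v)=\langle e^{iX_v}\rangle,\qquad w(v)=\nu|\theta|^2+2\alpha_*^2s^2\asymp\varepsilon^2|v|^2.$$
With $g$ and $W$ from (4), define the backward step
$$v^-=\Big(\sqrt{\gamma/d}\,W^\top\theta,\ \ \gamma s-\tfrac12\sqrt{\gamma/d}\;g\cdot\theta\Big).$$

**Lemma A.6 (Removing one layer).** *Fix $\eta>0$ and a deterministic subspace $U\subset\mathbb R^d$ of dimension $m\ge1$. With probability $1-O(d^{-5})$, uniformly in $U$,*
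$$\big|\phi'(v)-e^{-w(v)/2}\phi(v^-)\big|\le d^\eta\Big(\rho+\frac{\sqrt m}d\Big)|v|\,(1+w(v))+d^{-3}$$
*for all $v=(\theta,s)$ with $|v|\le d^2$ and $\operatorname{dist}(\theta,U)\le d^{-5}$.*

*Proof.* Fix a small $\eta_0>0$. In this proof only, $\lesssim$ also hides factors $d^{C\eta_0}$.

Let $\mathcal E$ be the event that $|g|,\|W\|\le3\sqrt d$ and that the entrywise bounds for $Z,Z'$ and the bounds of Lemma A.5 hold with an extra factor $d^{\eta_0}$. Its complement has probability smaller than any power of $d$. We may therefore condition on a value of $Z$ with $\mathbb P(\mathcal E^c\mid Z)\le d^{-5}$.

On $\mathcal E$, the left side of the claim is Lipschitz in $v$ with constant $\lesssim\sqrt d$. So it suffices to treat a $d^{-5}$-net of the ball of radius $d^2$ in $U\times\mathbb R$, which has $d^{O(m)}$ points. We show that for each fixed $v$, the probability that $\mathcal E$ holds and the bound fails is at most $Ce^{-cmd^{\eta_0}}$.

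*Step 1: decomposition.* Rotate the output coordinates so that $\theta$ lies along the first axis. Put
$$\zeta=\sqrt\beta\,P(\theta\cdot N)+\frac s{\sqrt d}\sum_{b\ge2}P(f_b^2-\kappa).$$
Given $Z$, this is independent of $v^-$, which involves only the first coordinate of $g$ and the first row of $W$.

We have $\sqrt\beta D=\sqrt\gamma\,e^{-a}$ and $q'=\kappa+d^{-1}\sum_b(f_b^2-\kappa)$. Together with (4) and (10), these give on $\mathcal E$
$$\langle|X_v'-X_{v^-}-\zeta|\rangle\lesssim\rho^2|g||\theta|+\rho\|W\|\|\Gamma\|^{1/2}|\theta|+\sqrt d\,\rho^2|s|+\frac{|s|}{\sqrt d}\langle f_1^2+\kappa\rangle.$$
By Gaussian concentration, outside an event of the allowed probability,
$$\langle f_1^2\rangle\lesssim\operatorname{tr}K+m\|K\|\lesssim\varepsilon+m/d.$$
The total error is then $\lesssim(\rho+\sqrt m/d)|v|$.

*Step 2: the mean.* Condition also on $v^-$, and put $\Psi=\langle e^{i(X_{v^-}+\zeta)}\rangle$. The entrywise bounds give
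$$|K_N(x,x)-\nu|+\big|(PK^{\circ2}P)(x,x)-\alpha_*^2\big|\lesssim\varepsilon\rho.$$
Here we used $\beta(1-e^{-\alpha_*}(1+\alpha_*))=\nu$. Hence $|\operatorname{Var}\zeta(x)-w(v)|\lesssim\varepsilon\rho|v|^2$.

The variable $\zeta(x)$ is a Gaussian plus $d-1$ independent centred terms, each with third absolute moment $\lesssim(\varepsilon|s|/\sqrt d)^3$. Lindeberg's replacement argument gives
$$\big|\mathbb E\Psi-e^{-w(v)/2}\phi(v^-)\big|\lesssim\varepsilon\rho|v|^2+\varepsilon^3|v|^3/\sqrt d\lesssim\rho|v|(1+w(v)).$$

*Step 3: concentration.* Put $\Gamma_-=d^{-1}\sum_{b\ge2}f_b\otimes f_b$, so that $\Gamma_-\preceq\Gamma'$. View $\Psi$ as a function of the standard Gaussian vector that generates $\theta\cdot N$ and $f_2,\dots,f_d$. Direct differentiation gives
$$|\nabla\Psi|^2\le|\theta|^2\|K_N\|+4s^2\|P(K\circ\Gamma_-)P\|.$$
Let $\mathcal C$ be the set on which $\|P(K\circ\Gamma_-)P\|\le d^{\eta_0-2}$. It is closed and convex, because this norm is a supremum of nonnegative quadratic forms. On $\mathcal E$ the Gaussian vector lies in $\mathcal C$, so $\mathcal C$ has conditional probability at least $1-d^{-5}$.

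Compose $\Psi$ with the nearest-point projection onto $\mathcal C$. The result agrees with $\Psi$ on $\mathcal E$ and has Lipschitz constant $\lesssim|v|/d$. Its mean is within $2d^{-5}$ of $\mathbb E\Psi$. By Gaussian concentration, it is within $\lesssim|v|\sqrt m/d$ of its mean outside an event of the allowed probability.

Combine the three steps, take a union bound over the net, and choose $\eta_0$ small compared with $\eta$. ∎

**Proof of Theorem 4.1(ii).** Run the stationary chain for $T$ layers. Number the layers backwards from the output, with coefficients $g_k,W_k$ for $k=1,\dots,T$. Let $\phi_k$ be the function $\phi$ for the configuration $k$ layers before the output. For $\theta\in\mathbb R^d$, put
$$v_0=(\theta,0),\qquad v_{k+1}=v_k^-,\qquad S(\theta)=\sum_{k<T}w(v_k).$$
Then $S$ is a random positive definite quadratic form. The first component of $v_k$ is $J_k\theta$, where $J_k=(\gamma/d)^{k/2}W_k^\top\cdots W_1^\top$.

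*Step 1: small subspaces.* Since $\mathbb E(\wedge^jW)^\top(\wedge^jW)=(d)_jI$, we have
$$\mathbb E\|\wedge^jJ_k\|_{\mathrm{HS}}^2=\gamma^{jk}\binom dj\Big(\frac{(d)_j}{d^j}\Big)^k\le\big(d\,e^{-k(j-1)/(2d)}\big)^j.\tag{15}$$
Let $m_0=d$ and $m_k=\min\{d,\lceil d\log^2d/k\rceil\}$. Let $U_k$ be the span of the top $m_k$ left singular vectors of $J_k$.

When $m_k<d$, apply (15) with $j=m_k+1$ and use Markov's inequality. With probability tending to one, the remaining singular values of $J_k$ are at most $d^{-7}$ for every $k<T$. Then
$$\operatorname{dist}(J_k\theta,U_k)\le d^{-7}|\theta|\qquad\text{for all }\theta\text{ and all }k<T.$$

The subspace $U_k$ is independent of layer $k+1$ and of its input. So, with probability tending to one, Lemma A.6 holds for that layer with $U=U_k$, for all $k<T$ simultaneously.

The identity in (15) with $j=1$ also shows that the linear map $\theta\mapsto v_T$ has expected squared Hilbert–Schmidt norm at most $(d+T)\gamma^T$. Hence, with probability tending to one, $|\phi_T(v_T)-1|\le d^{-2}$ for all $|\theta|\le d^2$.

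*Step 2: telescoping.* Suppose $S(\theta)\le d$. Then $\sum_{k<T}|v_k|^2\lesssim S(\theta)/\varepsilon^2\le d^2$, so Lemma A.6 applies at every step. By Cauchy–Schwarz,
$$\big|\phi_0(v_0)-e^{-S(\theta)/2}\big|\lesssim d^\eta(1+S(\theta))\,\frac{\sqrt{S(\theta)}}\varepsilon\Big(T\rho^2+\frac1{d^2}\sum_{k<T}m_k\Big)^{1/2}+d^{-2}.$$
We have $T\rho^2\lesssim d^{-1}\log^2d$ and $\sum_km_k\lesssim d\log^3d$. Therefore, for large $d$,
$$\big|\phi_0(v_0)-e^{-S(\theta)/2}\big|\le d^{2\eta}\Delta\,\big(1+S(\theta)^{3/2}\big).\tag{16}$$

*Step 3: from the sample to $M$.* The output points are conditionally i.i.d. from some $M\sim Q$, and each is marginally $\mathcal N(0,I_d)$. Symmetrisation and the contraction inequality give
$$\mathbb E\sup_{|\vartheta|\le d^2}\Big|\langle e^{i\vartheta\cdot Z}\rangle-\int e^{i\vartheta\cdot z}\,dM(z)\Big|\lesssim d^2\sqrt{d/n}=d^{-5/2}.$$
So, with probability tending to one, we may replace $\phi_0(v_0)$ in (16) by $\int e^{i\sqrt\beta\,\theta\cdot(z-\langle Z\rangle)}\,dM(z)$, at an additional cost $d^{-1}\le\Delta$. For $S(\theta)>d$ the resulting bound is trivial, because its right side exceeds $2$.

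Write $S(\theta)=\theta^\top\Sigma\theta$, and take $A(z)=\sqrt\beta\,\Sigma^{-1/2}(z-\langle Z\rangle)$ in the definition of $\mathrm{NG}$. This gives $\mathrm{NG}(M)\le2d^{2\eta}\Delta$ with probability tending to one. Since $\eta>0$ was arbitrary, the theorem follows. ∎
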